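# How Far a Linear Change of Variables Can Efficiently Reduce the Branching Space of a Quadratically Constrained Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced space branch and bound branches only on enough variables to make the rest of the program convex. This paper studies the choice of that space for quadratically constrained programs with $n$ variables and $H$ quadratic functions, when a linear change of variables is allowed. For fixed $0<\epsilon<\theta<1$, it is NP-hard under randomized reductions to distinguish programs for which $n^\theta$ branching variables suffice from programs that need more than $n-n^{1-\theta+\epsilon}$. This holds even if convexity is required only up to a tolerance given in binary. Conversely, if $M$ branching variables suffice and $n/M$ exceeds a constant multiple of $\log(2Hn)$, a randomized polynomial time algorithm frees $\Omega(n/M)$ variables from branching, up to such a tolerance. The exponent $1-\theta$ is therefore exact for polynomially many constraints, unless NP = RP. It is hard in the same sense to distinguish two branching variables from $n^{1/2-\epsilon}$.

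**Key words:** Global optimization, branch and bound, reduced space, quadratic constraints, hardness of approximation

## 1. Introduction

The work of a spatial branch and bound method can be exponential in the number of variables that it subdivides. Epperly and Pistikopoulos [6] proved convergence for a method that subdivides only a vector $y$, provided that the program has a suitable convex structure in the remaining variables $x$. Their appendix proposes a fast procedure for finding a minimum set $y$ from the written form of the program. A natural improvement is to choose the coordinates as well. For a single quadratic function this is routine: one diagonalizes the Hessian and branches on the concave variables, as in Phong, An and Tao [16]. The question studied here is how much of this improvement is available with many quadratic constraints.

Earlier work treats mainly the bilinear case. Hansen and Jaumard [10] and Berthold and Gleixner [2] relate the choice of variables whose fixing makes a program linear to vertex cover. The minimum is thus NP-hard to find, but it can be approximated within a factor of two, and this factor is optimal [14]. Bei et al. [1] carry the hardness of independent set over to subspaces on which given alternating forms vanish. Chawin and Haviv [3] prove gaps between two constant ranks for matrix completion, a problem closely related to that of Section 5.2. I know of no earlier hardness factor polynomial in $n$ for the number of branching variables after a linear change of variables.

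The answer found below is that almost none of the improvement can be guaranteed in polynomial time. Suppose that $M=n^\theta$ branching variables suffice, so that $n-M$ variables could be freed from branching. With polynomially many constraints, and up to a prescribed tolerance, about $n/M$ variables can be freed efficiently (Theorem 1). Freeing $n^{1+\epsilon}/M$ is impossible unless NP = RP (Theorem 2). In particular, no polynomial time preprocessor can then promise to remove even one percent of the dimensions. The hard programs have polynomially many constraints, each with at most one negative eigenvalue, and their coefficients and tolerance have polynomially many bits.

Several ingredients come from elsewhere. The algorithm rescales in the manner of Dunagan and Vempala [5], and its threshold resembles that of Hardt and Moitra [11] for subspace recovery. Decoding a witness from low rank moment matrices, in the spirit of Prony's method, is used for hardness over finite fields in [9, 15]. Here the moments are real and are controlled by a norm bound. The last step of the decoding uses the fact that a measure with many vanishing projections has large support, which is familiar from discrete tomography [13]. Section 5.2 makes an argument of Flanders [7] quantitative. Section 5.3 enlarges the gap with rank condensers [8], much as Umans [18] does with dispersers.

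Section 2 defines the problem. The algorithm is given in Section 3 and analyzed in Section 4. Section 5 constructs the hard examples, and Section 6 concludes. The appendix treats programs for which one branching variable suffices.

## 2. Problem Definition

The programs considered have the form

**Problem (P)**

$$\min_v\ f_1(v)\quad\text{s.t.}\quad f_i(v)\le 0\ \ (i=2,\dots,H),\qquad v\in[\underline v,\bar v]\subset\mathbb R^n,$$

where $f_i(v)$ is $v^TQ_iv$ plus an affine function. The $Q_i$ are rational symmetric matrices, and $\mathcal Q:=(Q_1,\dots,Q_H)$.

The algorithm of [6] accepts functions

$$w(x,y)=w^A(x)+\sum_j w_j^B(x)\,w_j^C(y)+w^D(y). \tag{1}$$

Here $w^A$ and the $w_j^B$ are convex, the functions of $y$ have convergent estimators, and for each $j$ either $w_j^B$ is linear or $w_j^C\ge0$. Such a function is convex in $x$ for fixed $y$. Conversely, a quadratic function that is convex in $x$ has form (1) with linear $w_j^B$. After an invertible linear substitution $v\mapsto(x,y)$, the algorithm therefore applies exactly when every $Q_i$ is positive semidefinite on the subspace $y=0$. The original bounds become linear constraints.

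DEFINITION 1. For $\eta\ge0$, a subspace $V\subseteq\mathbb R^n$ is *$\eta$-convex* if $v^TQ_iv\ge-\eta|v|^2$ for all $v\in V$ and all $i$. It is *convex* if it is $0$-convex.

DEFINITION 2. $\mu_\eta(\mathcal Q)$ is the least codimension of an $\eta$-convex subspace, and $\mu(\mathcal Q):=\mu_0(\mathcal Q)$.

Thus $\mu(\mathcal Q)$ is the least number of branching variables, and $\mu_\eta\le\mu$. Let $P_V$ be the orthogonal projector onto $V$. An $\eta$-convex $V$ becomes convex when $\eta|P_Vv|^2$ is added to every $f_i$. All numbers, including $\eta$, are written in binary, so this perturbation can be exponentially small.

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\sigma_j$ is the $j$th largest singular value. Logarithms are to base two. By scaling $\mathcal Q$ and $\eta$ together, one may assume $\|Q_i\|\le1$ and $\eta\le1$. A *frame* is a matrix with orthonormal columns. By the usual volume argument, for $0<\delta\le1$ the $n\times q$ frames contain a $\delta$-net in operator norm of size at most

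$$(3\sqrt q/\delta)^{nq}. \tag{2}$$

Distinguishing two cases is called *NP-hard under randomized reductions* if a randomized polynomial time map sends every solvable instance of Subset Sum to the first case, and sends every unsolvable instance to the second with probability at least $3/4$. No randomized polynomial time algorithm can then distinguish the cases unless NP = RP.

## 3. Algorithm

If $M$ of the original coordinates suffice for branching, then one of any $M+1$ disjoint blocks of coordinates spans a convex subspace. This frees about $n/M$ variables. The following algorithm obtains the same order when the $M$ directions are arbitrary. It rescales until every negative eigenvalue is outweighed by a block of positive ones, and then takes a random subspace.

Let $C$ be a sufficiently large absolute constant. Assume $\|Q_i\|\le1$ and $0<\eta\le1$, and put

$$D:=\lfloor n/(4M)\rfloor-1,\qquad N:=\lceil n/(CM)\rceil .$$

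ALGORITHM 1. Finding an $\eta$-convex subspace

*Step 1.* Set $A:=I$.

*Step 2.* For each $i$, compute a symmetric matrix $R_i$, together with a rational orthonormal eigenbasis and rational eigenvalues, such that

$$A^T(Q_i+\tfrac\eta2I)A\ \preceq\ R_i\ \preceq\ A^T(Q_i+\eta I)A. \tag{3}$$

*Step 3.* Look for an $R_i$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and an index $1\le j\le M$ such that

$$\lambda_{n+1-j}<0\quad\text{and}\quad\lambda_{Dj}\le|\lambda_{n+1-j}|/16. \tag{4}$$

If they exist, let $F$ be the span of the first $Dj$ and the last $j$ eigenvectors, set $A:=A(I-\tfrac12P_F)$, and return to step 2.

*Step 4.* Draw $n\times N$ matrices $Z$ of independent random signs until $Z$ has rank $N$ and $Z^TR_iZ\succeq0$ for all $i$. Return the range of $AZ$.

## 4. Convergence Proof

For a matrix $Y$ of full column rank, let $\operatorname{vol}Y:=\det(Y^TY)^{1/2}$.

LEMMA 1. *Let $R_i$, $j$ and $F$ be as in step 3. If $R_i$ is positive semidefinite on the orthogonal complement of the range of $Y$, then*

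$$\operatorname{vol}\big((I-\tfrac12P_F)Y\big)\le2^{-j/2}\operatorname{vol}Y.$$

*Proof.* Let $U$ be the range of $Y$. Write $F=F_+\oplus F_-$, where $F_+$ is spanned by the first $Dj$ eigenvectors, and put $\lambda:=|\lambda_{n+1-j}|$. For $v\in(U+F_+)^\perp$, condition (4) gives

$$0\le v^TR_iv\le\lambda|v|^2/16-\lambda|P_{F_-}v|^2,$$

so $|P_{F_-}v|\le|v|/4$. The projection $a'$ of any $a\in F_-$ onto $(U+F_+)^\perp$ therefore satisfies $|a'|\le|a|/4$.

Since $a-a'\in U+F_+$, there is a linear map $u:F_-\to U$ with $u(a)-(a-a')\in F_+$. The component of $u(a)$ in $F_-$ has norm at least $3|a|/4$, and its component in $F^\perp$ has norm at most $|a|/4$. Hence $U$ has a $j$-dimensional subspace on which $|P_{F^\perp}u|^2\le|u|^2/10$. On that subspace,

$$|(I-\tfrac12P_F)u|^2\le(\tfrac14+\tfrac3{40})|u|^2\le\tfrac12|u|^2.$$

The restriction of $I-\frac12P_F$ to $U$ thus has $j$ singular values at most $2^{-1/2}$, and its other singular values are at most one. □

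THEOREM 1. *Let $\mathcal Q$, a rational $\eta>0$ and an integer $M\ge1$ be given, with $\mu(\mathcal Q)\le M$ and $n/M\ge C\log(2Hn)$. Then Algorithm 1 returns an $\eta$-convex subspace of dimension at least $n/(CM)$ in expected polynomial time.*

*Proof.* By (3), any subspace returned is $\eta$-convex. It remains to bound the work.

*Number of rescalings.* Let $W$ be an $n\times M$ frame whose range has a convex orthogonal complement. For any $n\times M$ frame $E$ and $|s|\le\eta/8$, put $W_s:=W+sE$. A unit vector $v$ with $W_s^Tv=0$ has $|W^Tv|\le|s|$, so $v^TQ_iv\ge-3|s|\ge-\eta/2$. By (3), Lemma 1 applies at every rescaling with $Y=A^TW_s$. If $t$ is the sum of the indices $j$ used so far, then for all such $E$ and $s$,

$$\operatorname{vol}(A^TW_s)\le2^{M-t/2},\qquad\det A=2^{-(D+1)t}.$$

Choose frames $E,E'$ of singular vectors such that $E'^TA^TE$ is diagonal and holds the $M$ largest singular values of $A$. The polynomial $s\mapsto\det(E'^TA^TW_s)$ has degree $M$. Its leading coefficient is at least $(\det A)^{M/n}\ge2^{-t/4}$. By Chebyshev's extremal theorem, its modulus is at least $2^{-t/4}(\eta/16)^M$ for some $|s|\le\eta/8$. Its modulus is also at most $\operatorname{vol}(A^TW_s)$. Hence

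$$t\le4M\log(32/\eta).$$

*Cost of step 2.* Since $4^{-t}I\preceq A^TA\preceq I$, it suffices to approximate $A^T(Q_i+\frac34\eta I)A$ within $\delta:=4^{-t-1}\eta$. Use Jacobi's method with rational rotations, as in [4]. A rotation with $O(\log(n/\delta))$ bits halves the largest off-diagonal entry, as long as that entry exceeds $\delta/n$. This multiplies the off-diagonal sum of squares by at most $1-n^{-2}$. After $O(n^2\log(n/\delta))$ rotations the off-diagonal part may be dropped. These bounds do not depend on the bit length of $A$, so all numbers keep polynomial length.

*Step 4.* By (3), each $R_i$ has at most $M$ negative eigenvalues. For each $j$ with $\lambda_{n+1-j}<0$, let $a_j$ be the corresponding eigenvector, and let $P_j$ project onto eigenvectors $D(j-1)+1,\dots,Dj$. Since (4) now fails,

$$v^TR_iv\ge\sum_j|\lambda_{n+1-j}|\Big(\tfrac1{16}|P_jv|^2-(a_j^Tv)^2\Big). \tag{5}$$

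For a unit vector $\xi$, the entries of $Z\xi$ are independent and subgaussian, with mean zero and variance one. For any orthogonal projector $P$ of rank at most $D$, the Hanson–Wright inequality [17] gives

$$\Pr\big\{\big||PZ\xi|^2-\operatorname{rank}P\big|>D/128\big\}\le2e^{-cD},$$

with an absolute constant $c>0$. A $\frac14$-net of the unit sphere then gives $\|Z^TPZ-(\operatorname{rank}P)I\|\le D/64$, except with probability $2\cdot9^Ne^{-cD}$.

Apply this, for every $i$, to all $P_j$ and $a_ja_j^T$, and also to one fixed projector of rank $D$. These are at most $2HM+1$ projectors. For large $C$ we have $D\ge64$, and all the estimates hold together with probability at least $1/2$. In that event $Z$ has rank $N$, and every unit $\xi$ satisfies $|P_jZ\xi|^2\ge D/2$ and $(a_j^TZ\xi)^2\le D/32$. By (5), the draw succeeds. □

## 5. Hard Examples

THEOREM 2. *Given $\mathcal Q$ and a rational $\eta>0$, each of the following distinctions is NP-hard under randomized reductions:*

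1. *for fixed $0<\epsilon<\theta<1$, between $\mu(\mathcal Q)\le n^\theta$ and $\mu_\eta(\mathcal Q)>n-n^{1-\theta+\epsilon}$;*
2. *for fixed $0<\epsilon<1/2$, between $\mu(\mathcal Q)\le2$ and $\mu_\eta(\mathcal Q)>n^{1/2-\epsilon}$.*

*This holds even if $H$ is polynomial in $n$ and each $Q_i$ has at most one negative eigenvalue.*

The $\eta$-convexity of a rational subspace can be checked in polynomial time. Part 1 therefore shows that, for $M=\lfloor n^\theta\rfloor$, the dimension in Theorem 1 cannot be raised to $n^{1+\epsilon}/M$ unless NP = RP. Taking $\theta$ small shows that $\mu$ cannot be approximated within $n^{1-\epsilon}$ under the same assumption.

The construction has three stages. The first produces a gap in the rank of a matrix, the second converts it into a gap in $\mu$, and the third enlarges that gap. An *ellipsoid* will mean a set $\{a+Bu:|u|\le1\}$ with rational $a$ and $B$. It may be flat.

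### 5.1. A GAP IN RANK

An instance of Subset Sum consists of positive integers $a_1,\dots,a_m,b$. It is solvable if $h(\xi):=\sum_ia_i\xi_i-b$ vanishes for some $\xi\in\{0,1\}^m$. Let $s$ be its encoding length.

LEMMA 2. *Let $\ell\ge2$ be an integer, and let $\kappa:=C's^2\log^2\ell$ for a suitable absolute constant $C'$. In time polynomial in $s$ and $\ell$, one can either establish that the instance is unsolvable, or compute an ellipsoid $\mathcal E\subset\mathbb R^{n_1}$, a rational linear map $X:\mathbb R^{n_1}\to\mathbb R^{n_2\times n_3}$ and a rational $\eta_0>0$, such that $\ell<n_1+n_2\le\kappa\ell$ and*

1. *if the instance is solvable, then $\operatorname{rank}X(z)\le\kappa-1$ for some $z\in\mathcal E$;*
2. *if it is unsolvable, then $\sigma_{\ell+1}(X(z))>\eta_0$ for all $z\in\mathcal E$.*

*The rank in statement 1 can be lowered to one if the bound on $n_1+n_2$ is raised to $(\kappa\ell)^2$.*

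*Proof.* The point $z$ will list the moments of several measures on the line. A solution $\xi$ is written as the digits of one integer, and that integer is built up digit by digit in $k$ different ways.

*Parameters.* Put

$$\bar a:=b+\sum_ia_i,\qquad k:=\lceil\log(\ell+2)\rceil,\qquad K:=2mk+1,$$

$$\gamma_r:=(4\bar a)^r,\qquad\Gamma:=\gamma_{k+1},\qquad t_i:=16^i\Gamma,\qquad d_{ri}:=t_i+\gamma_ra_i,$$

$$L:=4t_m,\qquad\delta:=\frac1{24K\ell},\qquad\Theta:=1+\frac{4L}\delta,\qquad\beta:=\frac1{12\cdot2^m(2\ell)^k}.$$

Let $T$ be the least integer with $T\ge4\ell$ and

$$2K^2(T+1)^3(2\Theta)^\ell\le2^T\beta. \tag{6}$$

Set $R:=K^2(T+1)^2$ and $\eta_0:=\beta/((T+1)\Theta^T)$. Then $K=O(s\log\ell)$ and $T=O(\ell s\log\ell)$.

Write $t(\xi):=\sum_{i=1}^m\xi_it_i$. Since $\bar a\gamma_k=\Gamma/4$, for $r\le k$ and $0\le i\le m$ we have

$$\Big|e+\sum_{l=1}^{i}\xi_ld_{rl}\Big|\le2t_i\qquad\text{whenever }|e|\le3\Gamma/4. \tag{7}$$

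*Construction.* The unknowns are $K$ linear functionals on the polynomials in $w$ of degree at most $T$, each with an assigned radius. They are $\Lambda_{ri}^0$ and $\Lambda_{ri}^1$, of radius $2t_{i-1}$, for $1\le r\le k$ and $1\le i\le m$, and $\Lambda_*$, of radius $2t_m$. A functional $\Lambda_\tau$ of radius $\rho_\tau$ is described by the real coordinates

$$z_{\tau j}:=\Lambda_\tau(w^j)/\rho_\tau^j,\qquad0\le j\le T.$$

It is extended linearly to complex polynomials. Writing $F_d(w):=F(w+d)$, impose for all $r$ and all $F$ of degree at most $T$ the equations

$$\Lambda_{r1}^0(F)+\Lambda_{r1}^1(F)=F(0), \tag{8}$$

$$\Lambda_{ri}^0(F)+\Lambda_{ri}^1(F_{d_{ri}})=\Lambda_{r,i+1}^0(F)+\Lambda_{r,i+1}^1(F)\qquad(i<m), \tag{9}$$

$$\Lambda_{rm}^0(F)+\Lambda_{rm}^1(F_{d_{rm}})=\Lambda_*(F_{\gamma_rb}). \tag{10}$$

They define a rational affine space. If it has no point of norm at most $R$, declare the instance unsolvable. Otherwise let $\mathcal E$ be the ball of radius $R$ in this space, centered at its point of least norm. Then $\mathcal E$ contains every solution of (8)–(10) of norm at most $R$, and $|z|\le2R$ on $\mathcal E$.

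Let $X_\tau(z)$ be the Hankel matrix with entries $\Lambda_\tau(w^{j+j'})$, where $0\le j\le\ell$ and $0\le j'\le T-\ell$. Stack these $K$ matrices vertically to form $X(z)$. Then $n_1=K(T+1)$ and $n_2=K(\ell+1)$.

For the rank one version, place the $X_\tau$ on the diagonal of a $K\times K$ block matrix instead. Let entry $(j,j')$ of each off-diagonal block $(\tau,\tau')$ be $\rho_\tau^j\rho_{\tau'}^{j'}$ times a new coordinate of $z$. The new coordinates occur in no equation. Now $n_1\le R$, and $\mathcal E$ is defined in the same way.

*Solvable instances.* Let $h(\xi)=0$. Take $\Lambda_{ri}^{\xi_i}$ to be evaluation at $\sum_{l<i}\xi_ld_{rl}$, take $\Lambda_{ri}^{1-\xi_i}=0$, and take $\Lambda_*$ to be evaluation at $t(\xi)$. Equations (8)–(10) hold, and by (7) all coordinates lie in $[-1,1]$. Each $X_\tau$ equals $u_\tau v_\tau^T$, where $u_\tau$ and $v_\tau$ list powers of the evaluation point or are zero. The stacked matrix has rank at most $K$.

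In the second version, fill block $(\tau,\tau')$ with $u_\tau v_{\tau'}^T$. The matrix then has rank one, and the new coordinates also lie in $[-1,1]$. In both versions $|z|\le R$, which proves statement 1.

*Unsolvable instances.* Suppose that $z\in\mathcal E$ and $\sigma_{\ell+1}(X(z))\le\eta_0$. The same bound holds for each submatrix $X_\tau$. Hence there are polynomials $p_\tau$ of degree at most $\ell$, with coefficient vectors of norm one, such that

$$|\Lambda_\tau(p_\tau w^j)|\le\eta_0\qquad(0\le j\le T-\ell). \tag{11}$$

A contradiction is derived in five steps.

*(a) Sparse weights.* The $p_\tau$ have at most $K\ell$ complex roots in all. Choose $r_0\in[1/6,1/3]$ differing by at least $\delta$ from the distance of each root to $\mathbb Z$. This is possible because $2\delta K\ell<1/6$. For $u\in\mathbb Z$, let $C_u$ be the circle with center $u$ and radius $r_0$.

Call a nonzero polynomial *admissible* if its roots are at distance at least $\delta$ from every $C_u$. The $p_\tau$ and the polynomial $w$ are admissible. So are products and integer translates of admissible polynomials. Factoring an admissible $P$ shows that

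$$|P(w)/P(\zeta)|\le(1+|w-\zeta|/\delta)^{\deg P}\qquad(\zeta\in C_u). \tag{12}$$

Define

$$I_u[P](w):=\frac1{2\pi\mathrm i}\oint_{C_u}\Big(1-\frac{P(w)}{P(\zeta)}\Big)\frac{d\zeta}{\zeta-w},\qquad\nu_\tau(u):=\Lambda_\tau(I_u[p_\tau]).$$

The function $I_u[P]$ is a polynomial of degree less than $\deg P$. It is zero if $P$ has no root inside $C_u$. Each $\nu_\tau$ is therefore nonzero at no more than $\ell$ integers. A change of variable gives $(I_u[P])_d=I_{u-d}[P_d]$ for integers $d$.

*(b) Passing to a multiple.* If $q$ is admissible, $\deg q\le T-\ell$ and $|u|\le L$, then

$$|\Lambda_\tau(I_u[p_\tau q])-\nu_\tau(u)|\le\beta. \tag{13}$$

Indeed, $I_u[p_\tau q]-I_u[p_\tau]=p_\tau G$, where

$$G(w):=\frac1{2\pi\mathrm i}\oint_{C_u}\frac1{p_\tau(\zeta)}\Big(1-\frac{q(w)}{q(\zeta)}\Big)\frac{d\zeta}{\zeta-w}$$

is a polynomial of degree less than $T-\ell$. By Parseval's identity, $|p_\tau|\ge1$ somewhere on the unit circle. Hence (12) gives $1/|p_\tau(\zeta)|\le\Theta^\ell$ on $C_u$.

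On the circle $|w|=2L$ we have $L/2\le|w-\zeta|\le4L$, and so $|G(w)|\le\Theta^T$. By Cauchy's estimate, all coefficients of $G$ are at most $\Theta^T$ in modulus. Now (13) follows from (11) and the choice of $\eta_0$.

*(c) Distant weights are small.* If $3\rho_\tau\le|u|\le L$, then

$$|\nu_\tau(u)|\le2\beta. \tag{14}$$

Take $P=p_\tau w^{T-\ell}$, and let $|w|=\rho_\tau$. The point $w$ lies outside $C_u$, so $\oint d\zeta/(\zeta-w)=0$. On $C_u$ we have $|w/\zeta|\le1/2$ and $1\le|\zeta-w|\le4L$. Hence

$$|I_u[P](w)|\le\Theta^\ell2^{\ell-T}.$$

Cauchy's estimate, the bound $|z_{\tau j}|\le2R$ and (6) give

$$|\Lambda_\tau(I_u[P])|\le2R(T+1)(2\Theta)^\ell2^{-T}\le\beta.$$

Together with (13), this proves (14).

*(d) Conservation.* Fix $r$, and write $[\,\cdot\,]$ for an indicator. Put

$$\phi_0(u):=[u=0],\qquad\phi_i(u):=\nu_{ri}^0(u)+\nu_{ri}^1(u-d_{ri})\quad(1\le i\le m).$$

For $|u|\le2t_m$ and $1\le i\le m$,

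$$|\nu_{ri}^0(u)+\nu_{ri}^1(u)-\phi_{i-1}(u)|\le4\beta,\qquad|\phi_m(u)-\nu_*(u-\gamma_rb)|\le4\beta. \tag{15}$$

To see this, substitute $F=I_u[P]$ in (8), (9) and (10), with $P(w)$ equal to, respectively,

$$w\,p_{r1}^0(w)\,p_{r1}^1(w),$$

$$p_{ri}^0(w)\,p_{ri}^1(w-d_{ri})\,p_{r,i+1}^0(w)\,p_{r,i+1}^1(w),$$

$$p_{rm}^0(w)\,p_{rm}^1(w-d_{rm})\,p_*(w-\gamma_rb).$$

Then apply (13) to each term. Every cofactor has degree at most $3\ell\le T-\ell$. In the first case $P(0)=0$, so $F(0)=[u=0]$.

If $|u|\le2t_{i-1}$, then $14t_{i-1}\le|u\pm d_{ri}|\le L$. Thus (14) bounds both $\nu_{ri}^0(u+d_{ri})$ and $\nu_{ri}^1(u-d_{ri})$, and (15) yields

$$|\phi_i(u)+\phi_i(u+d_{ri})-\phi_{i-1}(u)|\le8\beta.$$

Start from an integer $e$ with $|e|\le3\Gamma/4$, and apply this inequality for $i=1,\dots,m$, as (7) permits. Finish with the second inequality of (15). The result is

$$\Big|\sum_{\xi\in\{0,1\}^m}\nu_*\big(t(\xi)+e+\gamma_rh(\xi)\big)-[e=0]\Big|\le12\cdot2^m\beta=(2\ell)^{-k}. \tag{16}$$

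*(e) Counting.* For integers $-b\le h\le\bar a-b$ and $|c|\le\Gamma$, define

$$\psi(h,c):=\sum_{\xi:\,h(\xi)=h}\nu_*(t(\xi)+c)-[h=c=0].$$

The map $(\xi,c)\mapsto t(\xi)+c$ is injective, so $\psi$ is nonzero at no more than $\ell+1$ points. The instance is unsolvable, so $\psi(0,0)=-1$. By (16), the sum of $\psi$ along any line $c=e+\gamma_rh$ with $|e|\le3\Gamma/4$ has modulus at most $(2\ell)^{-k}$.

Consider a point with $|c|\le\Gamma/3$ and $|\psi|\ge(2\ell)^{-j}$, where $j<k$. The line of slope $\gamma_r$ through it has $|e|\le3\Gamma/4$. That line must therefore contain another point with $|\psi|\ge(2\ell)^{-j-1}$. Fix one such point, and call the passage to it an *$r$-move*. An $r$-move changes $c$ by at least $\gamma_r$ and at most $\bar a\gamma_r$. Moreover,

$$\sum_{r'<r}\bar a\gamma_{r'}<\gamma_r/3\qquad(r\le k+1). \tag{17}$$

Start at $(0,0)$, and for $r=k,k-1,\dots,1$ either make the $r$-move or stay. By (17), $|c|\le\Gamma/3$ throughout, so every move is available. Two sequences of choices that first differ at $r$ are then at least $\gamma_r$ apart in $c$. By (17) they cannot meet again. Thus $\psi$ is nonzero at $2^k\ge\ell+2$ points, a contradiction. □

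### 5.2. FROM RANK TO QUADRATIC CONSTRAINTS

To an ellipsoid $\{a+Bu:|u|\le1\}$ associate the matrix $Q:=BB^T-aa^T$, which has at most one negative eigenvalue. It has two properties.

(i) If a subspace $U$ meets the ellipsoid, then $Q$ is positive semidefinite on $U^\perp$. Indeed, $v\perp a+Bu$ implies $|a^Tv|\le|B^Tv|$.

(ii) If $U^\perp$ is $\eta$-convex for $Q$, then $U$ is within distance $\sqrt\eta$ of the ellipsoid. Indeed, if the distance is $d>0$, separation gives a unit $v\in U^\perp$ with $a^Tv-|B^Tv|\ge d$. Then $v^TQv\le-d^2$.

LEMMA 3. *From the data of Lemma 2 one can compute, in randomized polynomial time, a rational $\eta_1>0$ and a system $\mathcal Q'$ in $q:=n_1+n_2$ variables, whose matrices have at most one negative eigenvalue each, such that*

1. *$\mu(\mathcal Q')\le1+\min_{z\in\mathcal E}\operatorname{rank}X(z)$;*
2. *if $\sigma_{\ell+1}(X(z))>\eta_0$ on $\mathcal E$, then $\mu_{\eta_1}(\mathcal Q')>\ell$ with probability at least $7/8$.*

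*Proof.* After scaling, assume that $|z|\le1$ on $\mathcal E$, that $\|X(z)\|\le|z|$ for all $z$, and that $\eta_0\le1$. Put

$$G:=2\ell n_3,\qquad\alpha:=\frac{\eta_0}{6G^{\ell+4}},\qquad\eta_1:=\frac{\alpha^2}4.$$

For $g\in\{1,\dots,G\}^{n_3}$, define the ellipsoid

$$\mathcal E_g:=\{(z,X(z)g):z\in\mathcal E\}\subset\mathbb R^q.$$

The system $\mathcal Q'$ consists of the matrices associated with the $\mathcal E_g$ for independent uniform choices of $g$. Their number is fixed below.

For any $z\in\mathcal E$, the subspace $\mathbb Rz\times\operatorname{range}X(z)$ meets every $\mathcal E_g$. Statement 1 follows from (i).

For statement 2, the difficulty is that a subspace may meet different $\mathcal E_g$ at different points $z$. We first show that a fixed $\ell$-dimensional subspace $U$ is farther than $\alpha$ from $\mathcal E_g$ with probability at least $1/2$.

Let $U$ be the range of a frame $W$, with upper block $W_1$ of $n_1$ rows and lower block $W_2$. Define linear maps on $\mathbb R^\ell$ by

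$$Y(g)c:=X(W_1c)g-W_2c,\qquad\hat Y(g)c:=(Y(g)c,\ \alpha c).$$

Let $\omega(g)$ be the exterior product of the columns of $\hat Y(g)$. It is a vector polynomial of degree at most $\ell$, and it never vanishes. Call $g$ *regular* if

$$|\partial_j\omega(g)|\le G^{\ell+1}|\omega(g)|\qquad\text{for all }j.$$

With the other coordinates fixed, the $j$th inequality fails for at most $\ell$ values of $g_j$. Indeed, Lagrange interpolation at any $\ell+1$ values bounds $\max_{g_j}|\partial_j\omega|$ by $(\ell+1)\ell G^{\ell-1}\le G^{\ell+1}$ times the largest $|\omega|$ at those values. If the inequality failed at all of them, this maximum would be smaller than itself. Hence $g$ is regular with probability at least $1-n_3\ell/G=1/2$.

For regular $g$, every $j$ and every $c$,

$$\operatorname{dist}\big((\partial_j\hat Y)c,\ \operatorname{range}\hat Y\big)\le G^{\ell+1}|\hat Yc|. \tag{18}$$

To prove this, normalize $|\hat Yc|=1$, and extend $c_1:=c$ to a basis $c_1,\dots,c_\ell$ for which the vectors $v_i:=\hat Yc_i$ are orthonormal. Up to sign,

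$$\frac{\partial_j\omega}{|\omega|}=\sum_iv_1\wedge\dots\wedge(\partial_j\hat Y)c_i\wedge\dots\wedge v_\ell.$$

Let $v_0$ be a unit vector orthogonal to all the $v_i$. The inner product of this sum with the unit vector $v_0\wedge v_2\wedge\dots\wedge v_\ell$ is $v_0^T(\partial_j\hat Y)c$. Maximizing over $v_0$ gives (18).

Now suppose that $g$ is regular and that $|Wc-(z,X(z)g)|\le\alpha$ for some $c$ and some $z\in\mathcal E$. Since $1\le|g|\le G^2$,

$$|c|\le3G^2,\qquad|Y(g)c|\le\alpha(1+|g|)\le2\alpha G^2,\qquad|\hat Y(g)c|\le5\alpha G^2.$$

The vector $(\partial_jY)c$ is column $j$ of $X(W_1c)$. By (18) and $|W_1c-z|\le\alpha$, every column of $X(z)$ is within $6\alpha G^{\ell+3}$ of the range of $Y(g)$. That range has dimension at most $\ell$, so

$$\sigma_{\ell+1}(X(z))\le6\alpha G^{\ell+3}\sqrt{n_3}\le\eta_0.$$

This contradicts the hypothesis and proves the assertion about $U$.

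By (2), the $q\times\ell$ frames have an $\alpha/(6G^2)$-net of size at most $2^{H'-3}$, where $H'$ is an explicit integer of polynomial magnitude. Draw $H'$ vectors $g$. With probability at least $7/8$, the range of each frame in the net is farther than $\alpha$ from some sampled ellipsoid.

In that event, every $\ell$-dimensional subspace is farther than $\alpha/2$ from some sampled ellipsoid. This is because a point $Wc$ within $\alpha/2$ of $\mathcal E_g$ has $|c|\le3G^2$, and so moves by at most $\alpha/2$ when $W$ is replaced by its neighbor in the net. Statement 2 now follows from (ii). □

### 5.3. ENLARGING THE GAP

LEMMA 4. *Let $1\le\ell<q\le n$, $J:=\lceil6nq/\ell^2\rceil$ and $\alpha_1:=2^{-2n-2}$. Let $\Pi_1,\dots,\Pi_J$ be $q\times n$ matrices with independent entries, uniform on $\{1,\dots,2^{6n}\}$. With probability at least $7/8$, every $n\times q$ frame $W$ satisfies $\sigma_{q-\ell}(\Pi_jW)\ge\alpha_1$ for some $j$.*

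*Proof.* Write $G:=2^{6n}$. Fix $W$, consider one random matrix $\Pi$, and suppose that $\sigma_{q-\ell}(\Pi W)\le2\alpha_1$. Then $\Pi W$ is within $2\alpha_1$ of a matrix of rank at most $q-\ell$. Among the rows of that matrix, a basis of maximal volume expresses all rows with coefficients in $[-1,1]$. Hence $\Pi W$ has a set $S$ of $q-\ell$ rows whose span is within $2q\alpha_1$ of each other row.

Fix the index set $S$, and condition on these rows of $\Pi$. Let $W'$ be a $q\times\ell$ frame orthogonal to the corresponding rows of $\Pi W$. Each of the other $\ell$ rows $\pi$ of $\Pi$ must satisfy

$$|\pi WW'|\le2q\alpha_1. \tag{19}$$

By the Cauchy–Binet formula, the frame $WW'$ has an $\ell\times\ell$ submatrix whose determinant has modulus at least $2^{-n/2}$. The singular values of this submatrix are at most one, so the least of them is at least $2^{-n/2}>4q\alpha_1$. Once the other entries of $\pi$ are fixed, at most one integer choice of the corresponding $\ell$ entries satisfies (19). Summing over $S$,

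$$\Pr\{\sigma_{q-\ell}(\Pi W)\le2\alpha_1\}\le2^qG^{-\ell^2}\le G^{-\ell^2/2}.$$

This event occurs for all $J$ matrices with probability at most $G^{-3nq}$.

Since $\|\Pi_j\|\le nG$, it suffices to exclude it on an $\alpha_1/(nG)$-net of frames. By (2), there is such a net with at most $G^{2nq}$ elements. The total failure probability is at most $G^{-nq}\le1/8$. □

### 5.4. PROOF OF THEOREM 2

We may assume that $s$ is large. If Lemma 2 declares the instance unsolvable, output the single matrix $-I$ with $\eta=1/2$, split into the $n$ matrices $-n\,e_ie_i^T$, where $e_i$ are the coordinate vectors. This system has $\mu_\eta=n$. Otherwise proceed as follows.

*Part 2.* Let $\ell$ be a fixed power of $s$, large enough that $\kappa\le\ell^\epsilon$. Apply Lemma 3 to the rank one version of Lemma 2, and take $n=q$ and $\eta=\eta_1$. A solvable instance gives $\mu\le2$. An unsolvable instance gives $\mu_\eta>\ell$ with probability at least $7/8$. Since $n\le\ell^{2+2\epsilon}$, we have $\ell\ge n^{1/2-\epsilon}$.

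*Part 1.* Let $n$ be a fixed power of $s$, and put $\ell:=\lceil n^{1-\theta+\epsilon/2}\rceil$. Choose the power large enough that $\kappa\le n^{\epsilon/8}$. Lemmas 2 and 3 give a system $\mathcal Q'$ in

$$q\le\kappa\ell\le n^{1-\theta+\epsilon}$$

variables. Draw $\Pi_1,\dots,\Pi_J$ as in Lemma 4, so that $J\le7\kappa n/\ell$. Output

$$\mathcal Q:=\big(\Pi_j^TQ'\Pi_j:\ Q'\in\mathcal Q',\ 1\le j\le J\big),\qquad\eta:=\eta_1\alpha_1^2.$$

There are polynomially many matrices, and each has at most one negative eigenvalue.

If the instance is solvable, $\mathcal Q'$ has a convex subspace $V'$ of codimension at most $\kappa$. The subspace $\bigcap_j\Pi_j^{-1}(V')$ is convex for $\mathcal Q$. Its codimension is at most

$$J\kappa\le7n^{\theta-\epsilon/4}\le n^\theta.$$

If the instance is unsolvable, the conclusions of Lemmas 3 and 4 both hold with probability at least $3/4$. Suppose in that event that $\mathcal Q$ has an $\eta$-convex subspace $V$ of dimension $q$. By Lemma 4, there are an index $j$ and a subspace $V_0\subseteq V$ of dimension $q-\ell$ on which $|\Pi_jv|\ge\alpha_1|v|$. For $v\in V_0$ and $Q'\in\mathcal Q'$,

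$$(\Pi_jv)^TQ'(\Pi_jv)\ge-\eta|v|^2\ge-\eta_1|\Pi_jv|^2.$$

Thus $\Pi_jV_0$ is $\eta_1$-convex for $\mathcal Q'$ and has codimension $\ell$, contrary to Lemma 3. Hence $\mu_\eta(\mathcal Q)>n-q\ge n-n^{1-\theta+\epsilon}$. □

## 6. Conclusions

Suppose that $n^\theta$ branching variables suffice after a linear change of variables, and that there are polynomially many quadratic constraints. Up to a tolerance given in binary, the number of variables that polynomial time preprocessing can guarantee to free has exponent exactly $1-\theta$, unless NP = RP. A very small branching space may thus exist although no efficient method can find one much smaller than the full space.

The lower bound has three restrictions. It concerns arbitrary subspaces, and it does not settle the approximability of the best subset of the original coordinates. It uses a growing number of constraints. It also needs a small tolerance, and some such restriction is unavoidable. If $\|Q_i\|\le1$, a unit vector with $v^TQ_iv<-\eta$ has a component larger than $\eta/3$ orthogonal to any convex subspace. Removing mutually orthogonal vectors of this kind therefore reaches an $\eta$-convex subspace within $9\mu(\mathcal Q)/\eta^2$ steps.

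## Appendix

### A. One branching variable

The number two in part 2 of Theorem 2 cannot be replaced by one, unless NP = RP.

THEOREM 3. *If $\mu(\mathcal Q)\le1$ and $\eta>0$ is rational, an $\eta$-convex subspace of codimension $O(\log2H)$ can be found in expected polynomial time.*

*Proof.* Assume $\|Q_i\|\le1$ and $\eta\le1$, and let $u_*$ be a unit vector with $u_*^\perp$ convex. Choose a rational $\eta'\in[\eta/2,\eta]$ such that all $S_i:=Q_i+\eta'I$ are nonsingular. Discard those $S_i$ that are positive definite. Each remaining $S_i$ has exactly one negative eigenvalue.

If $u^TS_i^{-1}u<0$, then $S_i$ is positive definite on $u^\perp$. This is because $u^\perp$ is the $S_i$-orthogonal complement of the negative direction $S_i^{-1}u$.

The Schur complement of the block of $S_i$ on $u_*^\perp$ lies in $[-3/\eta,0)$. Its reciprocal is $u_*^TS_i^{-1}u_*$, which is therefore at most $-\eta/3$. It follows that the convex set

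$$\{Y\succeq0:\ \operatorname{tr}Y\le2,\ \operatorname{tr}(S_i^{-1}Y)\le-\eta/4\text{ for all }i\}$$

contains a ball near $u_*u_*^T$ whose radius has polynomial bit length. The ellipsoid method finds a point of this set. Rounding its square root gives a rational matrix $B$ with $\operatorname{tr}(B^TS_i^{-1}B)<0$ for all $i$.

A quadratic form in independent random signs is at most its mean with probability at least an absolute positive constant [12]. For a random sign vector $\xi$ and each fixed $i$, the vector $u=B\xi$ therefore satisfies $u^TS_i^{-1}u<0$ with at least that probability. With probability at least $1/2$, a sample of $O(\log2H)$ such vectors contains one for every $i$. This can be checked, and the sampling repeated if necessary. The orthogonal complement of the sample is $\eta$-convex. □
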